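\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Abar}{\overline{\mathcal{A}_{\mathcal{F}}}}
\newcommand{\Hcalode}{\mathcal{H}_{\mathrm{ode}}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\chbar}{\overline{\mathrm{CH}}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\coor}{coor}
\DeclareMathOperator{\lip}{Lip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
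\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Universal Approximation of\\
Invariant Functions by Equivariant Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Lin and Shen gave sufficient conditions for an equivariant control system,
the continuous model of a deep residual network with symmetry, to approximate
in $L^p$ the functions invariant under a transitive permutation group. We give
a short, self-contained proof of their theorem. It rests on one observation: a
flow that separates two equal coordinate values separates them in the opposite
order when run backwards. This reduces the matching of finite point sets to
sorting a list by exchanges of neighbours. The proof needs neither the
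symmetric invariant well function nor the transitivity assumed in the original
theorem, and so it also covers convolutional networks with small filters.
\end{abstract}

\tableofcontents

\section{Introduction}

Many quantities that one wants to learn from data are unchanged by certain
rearrangements of the input. The label of an image survives a shift of its
pixels, and the energy of a molecule survives a relabelling of identical atoms.
A deep network inherits such a symmetry if its hidden layers are equivariant
and its last layer is invariant. Each layer is then severely restricted, and
one has to ask whether depth restores the power to approximate all invariant
functions.

Li, Lin and Shen~\cite{LLS} answered this question for residual networks,
modelled as in~\cite{E} by flows of differential equations. Their main theorem
\cite[Theorem~3]{LLS} applies to every transitive permutation group and is not
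tied to an architecture.\footnote{Statement numbers and comparisons refer to
the arXiv version of~\cite{LLS}.} Following their work without
symmetry~\cite{LLS19}, they collapse the domain onto a finite grid and then
steer the grid points to prescribed targets. The steering is the hard part.
After removing coincidences among coordinate values, they sort the points into
non-overlapping blocks with the flow of a \emph{symmetric invariant well
function}. They then rearrange the coordinates of one point at a time, and
correct this motion so that it does not disturb the other points
\cite[Lemmas~3--6]{LLS}.

The aim of this paper is to show that most of this construction can be
dropped. List all coordinate values of a finite set of points in increasing
order. Coordinatewise increasing maps move these values freely as long as the
order is kept, so the only task is to change the order. The
\emph{perturbation property} of~\cite{LLS} provides a flow that separates two
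equal values, and it is used there only to remove coincidences. But the same
flow, run backwards, separates the values the other way round. It therefore
exchanges two neighbours in the list, and such exchanges suffice for sorting.
This replaces Lemmas~4--6 of~\cite{LLS}, with their estimates, by the fact that
a function changes sign at a simple zero. A second saving comes from clipping
the output to a fixed cube. Grid points with repeated coordinates can then be
ignored, where~\cite{LLS} carries them through the whole construction. We also
choose the targets directly, without the equivariant lifting of
\cite[Proposition~4]{LLS}.

Several ingredients are taken from earlier work, and we prove them again to
keep the argument complete. The reduction to a grid and the use of a
one-dimensional well function (Lemma~\ref{lem:zoom}) are from
\cite{LLS19,LLS}. Step~1 of our proof of Lemma~\ref{lem:match} is the argument
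of \cite[Lemma~3]{LLS}, and Step~3 is a shorter form of \cite[Lemma~5]{LLS}.
An induction on inversions, for first coordinates and with a different flow,
occurs in \cite[Lemma~4]{LLS}. Clipping is a standard device in $L^p$
approximation.

Among later results, the closest is that of Cheng, Lin, Shen and
Li~\cite{CLSL}, who treat arbitrary groups permuting tokens in $\R^d$ with
$d\ge2$. There, tokenwise maps can finish the matching as soon as all tokens
are distinct. This fails in the present case $d=1$, precisely because
one-dimensional flows preserve order. Small convolutional filters are handled
in~\cite{LLSconv} by a construction specific to translations. Agrachev and
Letrouit~\cite{AL} prove simultaneous controllability for generic equivariant
systems, which does not decide the question for a given control family.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the
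theorem and an application, and Section~\ref{sec:proofs} contains the proofs.
Appendix~\ref{app:hull} proves a standard fact about flows.
Appendix~\ref{app:adjacent}, which is not part of the proof, shows that one
definition in~\cite{LLS} has to be read in the way it is used there.

\section{Preliminaries}
\label{sec:prelim}

We keep the notation of~\cite{LLS}. Points and vector-valued mappings are
bold, $\bm 1=(1,\dots,1)$, and $|\cdot|$ denotes the Euclidean norm of a vector
or the Lebesgue measure of a set. Closures of families of continuous mappings
are taken under uniform convergence on compact sets, and $\chbar$ denotes the
closed convex hull.

\subsection{Dynamical Hypothesis Spaces}

For a Lipschitz mapping $\bm f:\R^n\to\R^n$ and $t\in\R$, the \emph{flow map}
$\bm\phi(\bm f,t)$ sends $\bm z(0)$ to $\bm z(t)$, where
$\dot{\bm z}=\bm f(\bm z)$. It is a homeomorphism with inverse
$\bm\phi(\bm f,-t)=\bm\phi(-\bm f,t)$.

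\begin{definition}[Attainable set and hypothesis space]
A \emph{control family} $\Fcal$ is a set of Lipschitz mappings $\R^n\to\R^n$.
Its \emph{attainable set} $\Acal_\Fcal$ consists of the finite compositions of
flow maps $\bm\phi(\bm f,t)$ with $\bm f\in\Fcal$ and $t\ge0$. For a
\emph{terminal family} $\Gcal$ of continuous mappings $\R^n\to\R^m$, put
\[
  \Hcalode(\Fcal,\Gcal)
  =\{\bm g\circ\bm\varphi:\bm g\in\Gcal,\ \bm\varphi\in\Acal_\Fcal\}.
\]
\end{definition}

\begin{definition}[Well function, coordinate zooming function]
A (one-dimensional) \emph{well function} is a Lipschitz function $h:\R\to\R$
whose zero set is a non-degenerate closed interval other than $\R$. For any
$u:\R\to\R$ we write $u^\otimes(\bm x)=(u(x_1),\dots,u(x_n))$. If $u$ is
continuous and non-decreasing, $u^\otimes$ is a \emph{coordinate zooming
function}.
\end{definition}

\subsection{Group Theory Notation}

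\paragraph{Invariance and Equivariance.}
We identify an element $\fg$ of the symmetric group $\sS$ on $\{1,\dots,n\}$
with the linear map $\fg(\bm x)=(x_{\fg(1)},\dots,x_{\fg(n)})$, and multiply
elements by composing these maps. Fix a subgroup $\sG\le\sS$. A mapping
$\bm f$ is \emph{invariant} if $\bm f\circ\fg=\bm f$ for all $\fg\in\sG$, and
\emph{equivariant} if $\bm f\circ\fg=\fg\circ\bm f$ for all $\fg\in\sG$. Every
$u^\otimes$ is equivariant. By uniqueness of solutions, so are the flow maps of
an equivariant Lipschitz mapping.

\paragraph{Cross Sections.}
A point is in \emph{general position} if its coordinates are pairwise distinct.
These points form the disjoint union of the $n!$ open \emph{cross sections}
\[
  Q_\fa=\fa\big(\{\bm x:x_1>x_2>\dots>x_n\}\big),\qquad \fa\in\sS .
\]
Two cross sections are \emph{adjacent along $\{i,j\}$} if their defining chains
of inequalities differ by the exchange of two neighbouring terms $x_i,x_j$.
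Their common boundary is then $\overline{Q_\fa}\cap\{x_i=x_j\}$, and the points
with no other pair of equal coordinates are dense in it.

\paragraph{Transversals.}
A \emph{transversal} is a set $A\subset\sS$ with one element in each coset
$\sG\fa$. Put $Q_A=\bigcup_{\fa\in A}Q_\fa$. Since $\fg(Q_\fa)=Q_{\fg\fa}$, the
$\sG$ orbit of any point in general position meets $Q_A$ exactly once.

\section{Main Results}
\label{sec:main}

\subsection{Conditions on the Control Family}

The following conditions from~\cite{LLS} prevent $\Fcal$ from being more
symmetric than $\sG$ requires. The first concerns equal coordinates of two
points, and the second concerns equal coordinates of one point.

\begin{definition}[Perturbation property]
\label{def:pert}
The family $\Fcal$ has the \emph{perturbation property} if the following holds
whenever $\bm x,\bm y$ are in general position, lie in different $\sG$ orbits
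and share a coordinate value. There are indices $i,j$, a mapping
$\bm f\in\Fcal$ and a coordinate zooming function $u^\otimes$ with
\[
  x_i=y_j
  \qquad\text{and}\qquad
  f_i(u^\otimes(\bm x))\ne f_j(u^\otimes(\bm y)).
\]
\end{definition}

\begin{definition}[Resolving a group]
\label{def:resolve}
Two permutations $\fa,\fb$ are \emph{directly connected} if $Q_\fa$ and $Q_\fb$
are adjacent along some $\{i,j\}$ and $f_i(\bm z)\ne f_j(\bm z)$ for some
$\bm z\in\partial Q_\fa\cap\partial Q_\fb$ and $\bm f\in\Fcal$. They are
\emph{connected} if a chain of direct connections in $\sS$ joins them. The
family $\Fcal$ \emph{resolves} $\sG$ if it has the perturbation property and
the elements of some transversal $A$ are pairwise connected.
\end{definition}

\begin{remark}
\label{rmk:reading}
These are Definitions~10--12 of~\cite{LLS}, with two points made explicit.
First, we ask for the perturbation property for fewer pairs $\bm x,\bm y$,
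which only weakens the hypothesis. Some restriction is needed, since the
property cannot hold for $\bm x=\bm y$ in general position. Second,
\cite[Definition~11]{LLS} asks that $\fa$ and $\fb$ differ by a transposition
$(i~j)$ and does not mention adjacency. Adjacency is used in the proof of
\cite[Lemma~5]{LLS}, and the pairs worked out in \cite[Section~4.5]{LLS} are
adjacent. It cannot be omitted: without it the theorem is false, as
Appendix~\ref{app:adjacent} shows.
\end{remark}

\subsection{Universal Approximation of Invariant Functions}

\begin{theorem}
\label{thm:main}
Let $n\ge2$, let $\sG\le\sS$ be any subgroup, and let $\bm F:\R^n\to\R^m$ be
continuous and invariant. Let $\Fcal$ be an equivariant control family that
resolves $\sG$, and let $\Gcal$ be an invariant terminal family. Assume:
\begin{enumerate}
  \item For each compact $K\subset\R^n$, some $\bm g\in\Gcal$ satisfies
  $\bm F(K)\subset\bm g(\R^n)$.
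  \item If $\bm f\in\Fcal$ and $a,b,c\in\R$, then
  $a\bm f(b\,\cdot+c\bm 1)\in\Fcal$.
  \item $h^\otimes\in\chbar(\Fcal)$ for some well function $h$.
\end{enumerate}
Then for all $p\in[1,\infty)$, compact $K\subset\R^n$ and $\varepsilon>0$, some
invariant $\hat{\bm F}\in\Hcalode(\Fcal,\Gcal)$ satisfies
$\|\bm F-\hat{\bm F}\|_{L^p(K)}\le\varepsilon$.
\end{theorem}

In~\cite{LLS}, the third condition is phrased through the family
$\coor(\Fcal)=\{f_1:\bm f\in\Fcal\}$ of first components.

\begin{corollary}
\label{cor:LLS}
If $\sG$ is transitive, Condition~3 may be replaced by the assumption that
$\chbar(\coor(\Fcal))$ contains $\bm x\mapsto h(x_1)$ for some well function
$h$.
\end{corollary}

\begin{proof}
Choose $\fg_i\in\sG$ with $\fg_i(1)=i$. Every equivariant $\bm f$ satisfies
$f_i=f_1\circ\fg_i$. So if convex combinations of elements of $\Fcal$ have
first components tending to $h(x_1)$, their $i$-th components tend to
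$h(x_i)$.
\end{proof}

This contains \cite[Theorem~3]{LLS}, which assumes in addition that $\bm g$ is
Lipschitz and that $\chbar(\coor(\Fcal))$ contains a symmetric invariant well
function, a certain kind of non-constant $\sS$ invariant function. It also
contains \cite[Theorem~2]{LLS}, the case $\sG=\sS$. There a transversal has one
element, and the perturbation property passes from $\chbar(\Fcal)$ to $\Fcal$,
because an equality $f_i(\bm x')=f_j(\bm y')$ survives convex combinations and
limits.

\subsection{Application to Shift Invariant Architectures}

Index the coordinates by a periodic grid
$I=\Z_{d_1}\times\dots\times\Z_{d_r}$ with $n\ge3$ points and standard
generators $e_1,\dots,e_r$. Let $\sT$ be the group of translations of $I$. Let
$\Fcal_{\mathrm{loc}}$ consist of the one-channel convolutional layers
\[
  f_i(\bm x)=a\,\relu\Big(w_0x_i+\sum_{s=1}^r w_sx_{i+e_s}+c\Big),
  \qquad a,c,w_0,\dots,w_r\in\R .
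\]

\begin{corollary}
\label{cor:conv}
Let $g:\R^n\to\R$ be continuous, surjective and $\sT$ invariant. Then
$\Hcalode(\Fcal_{\mathrm{loc}},\{g\})$ approximates every continuous $\sT$
invariant function in $L^p(K)$, for every compact $K$ and $p\in[1,\infty)$.
\end{corollary}

When $n>r+1$, the functions in $\chbar(\coor(\Fcal_{\mathrm{loc}}))$ all ignore
one of the coordinates, so the only $\sS$ invariant ones are constant. Hence
\cite[Theorem~3]{LLS} does not apply to this family. Universal approximation
with filters of size two was proved separately in~\cite{LLSconv}. Here it
follows from the short verification in Section~\ref{sec:verify}.

\section{Technical Details}
\label{sec:proofs}

\subsection{Proof Outline}

We approximate $\bm F$ by
$\bm g\circ v^\otimes\circ\bm\psi\circ u^\otimes$. The coordinate zooming
function $u^\otimes$ nearly rounds the input to a grid. The mapping $\bm\psi$
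sends each grid point in general position to a place where $\bm g$ has almost
the right value. The coordinate zooming function $v^\otimes$ clips the result
to a cube chosen before the grid, so the few remaining grid points contribute
little error. We thus need two facts: coordinate zooming functions are limits
of attainable mappings, and $\bm\psi$ exists. We state these facts, deduce the
theorem, and then prove them.

\subsection{Approximation Framework}

Assume the hypotheses of Theorem~\ref{thm:main}, and fix a transversal $A$ as
in Definition~\ref{def:resolve}. Let $\Bcal$ be the group generated by the flow
maps $\bm\phi(\bm f,t)$ with $\bm f\in\Fcal$, $t\in\R$, and by the mappings
$u^\otimes$ with $u$ an increasing homeomorphism of $\R$. Its elements are
equivariant homeomorphisms of $\R^n$.

\begin{lemma}[Coordinate zooming]
\label{lem:zoom}
The closure $\Abar$ is closed under composition. It contains all coordinate
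zooming functions, and it contains $\Bcal$.
\end{lemma}

\begin{lemma}[Point matching]
\label{lem:match}
Let $\bm x^1,\dots,\bm x^M$ be distinct points of $Q_A$, and let
$\bm y^1,\dots,\bm y^M$ be distinct points of $Q_A$. Then some
$\bm\psi\in\Bcal$ satisfies $\bm\psi(\bm x^k)=\bm y^k$ for all $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarge $K$ to a cube $[-L,L]^n$, take $\bm g$ from Condition~1, and fix
$\eta>0$ with $3\eta|K|^{1/p}<\varepsilon$. The open $\eta$-neighbourhoods of
the sets $\bm g((-R,R)^n)$ increase with $R$ and cover the compact set
$\bm F(K)$. Hence there is an $R$ such that
\[
  U(\bm x)=\{\bm y\in(-R,R)^n:|\bm g(\bm y)-\bm F(\bm x)|<\eta\}
\]
is non-empty for every $\bm x\in K$. Being open and $\sG$ invariant,
$U(\bm x)$ contains infinitely many points of $Q_A$. Put
\[
  v(t)=\max\{-R,\min\{t,R\}\},\qquad
  B=\max_K|\bm F|+\max_{[-R,R]^n}|\bm g| .
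\]

Now let $q(t)=\frac LN\lfloor Nt/L\rfloor$, with the integer $N$ so large that
$|\bm F-\bm F\circ q^\otimes|\le\eta$ on $K$ and $B^pn^2/N\le\eta^p$. Let
$\bm x^1,\dots,\bm x^M$ be the points of the grid $q^\otimes(K)\subset K$ that
lie in $Q_A$. Choose distinct points $\bm y^k\in U(\bm x^k)\cap Q_A$, take
$\bm\psi$ from Lemma~\ref{lem:match}, and set
$\bm H=\bm g\circ v^\otimes\circ\bm\psi$. Then $|\bm H-\bm F|<\eta$ at each
$\bm x^k$. Since $\bm H$ and $\bm F$ are invariant, the same holds at every
grid point in general position.

So for $\bm x\in K$, the error $|\bm F(\bm x)-\bm H(q^\otimes(\bm x))|$ is at
most $2\eta$ unless $q(x_i)=q(x_j)$ for some $i\ne j$. The exceptional set has
measure at most $|K|n^2/N$, and on it the error is at most $B$. Therefore
\[
  \|\bm F-\bm H\circ q^\otimes\|_{L^p(K)}\le3\eta|K|^{1/p}<\varepsilon .
\]
The continuous non-decreasing functions $u_\ell(t)=\ell\int_t^{t+1/\ell}q$
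converge pointwise to $q$, and $\bm H$ is bounded and continuous. By dominated
convergence, $\|\bm F-\bm H\circ u_\ell^\otimes\|_{L^p(K)}<\varepsilon$ for
some $\ell$. By Lemma~\ref{lem:zoom}, the mapping
$v^\otimes\circ\bm\psi\circ u_\ell^\otimes$ is a uniform limit on $K$ of
mappings $\bm\varphi\in\Acal_\Fcal$. For $\bm\varphi$ close enough,
$\hat{\bm F}=\bm g\circ\bm\varphi$ is the required invariant function.
\end{proof}

\subsection{Results on the Attainable Set}

\subsubsection{Proof of Lemma~\ref{lem:zoom}: Coordinate Zooming}

\begin{proof}
Composition is continuous under uniform convergence on compact sets, so $\Abar$
is closed under composition. By Conditions~2 and~3, $\chbar(\Fcal)$ contains
$\pm\tilde h^\otimes$ for every $\tilde h=h(b\,\cdot+c)$. All flow maps of
$\tilde h^\otimes$ therefore lie in $\Abar$, by the product formula
(Proposition~\ref{prop:hull}). They act on each coordinate by the flow of
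$\tilde h$.

Given $s_1<\dots<s_N$ and $t_1<\dots<t_N$, we construct an increasing
homeomorphism $w$ with $w^\otimes\in\Abar$ and $w(s_k)=t_k$ for all $k$. Put
$s_0=t_0<\min\{s_1,t_1\}$ and start from $w=\id$. Suppose that $w(s_j)=t_j$ for
$j\le k$. Choose $b,c$ so that $\tilde h$ vanishes on $[t_0,t_k]$ and nowhere
on $(t_k,\infty)$. The flow of $\tilde h$ fixes $t_0,\dots,t_k$ and has
$(t_k,\infty)$ as a single trajectory. This trajectory contains $w(s_{k+1})$
and $t_{k+1}$, so composing $w$ with a suitable flow map matches one more
point.

If $u$ is continuous and strictly increasing, take $t_k=u(s_k)$ on a fine
partition of a compact interval. By monotonicity,
$|w-u|\le u(s_{k+1})-u(s_k)$ on $[s_k,s_{k+1}]$. Hence $u^\otimes\in\Abar$. A
continuous non-decreasing $u$ is the limit of $u+\delta\,\id$ as
$\delta\downarrow0$, so it is covered as well. Finally $-\Fcal=\Fcal$, so the
generators of $\Bcal$ and their inverses all lie in $\Abar$.
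\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:match}: Point Matching}

We view a \emph{configuration} $X=(\bm x^1,\dots,\bm x^M)$ as a list of $Mn$
real entries $X_\alpha=x^k_i$, indexed by \emph{positions} $\alpha=(k,i)$.
Mappings of $\R^n$ act on $X$ point by point. Write $X\sim Y$ if
$Y=\bm\psi(X)$ for some $\bm\psi\in\Bcal$. This is an equivalence relation,
because $\Bcal$ is a group.

A \emph{tie} of $X$ is a pair of positions with equal entries. A tie
$\{\alpha,\beta\}$ is \emph{breakable} if
$\bm f(u^\otimes(X))_\alpha\ne\bm f(u^\otimes(X))_\beta$ for some
$\bm f\in\Fcal$ and coordinate zooming function $u^\otimes$. We say that $Y$
\emph{refines} $X$ if $X_\alpha<X_\beta$ always implies $Y_\alpha<Y_\beta$.
Piecewise linear interpolation shows that
\begin{equation}
\label{eq:order}
  \text{tie-free configurations whose entries are in the same order are
  equivalent.}
\end{equation}

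\begin{lemma}[Breaking a tie]
\label{lem:break}
Suppose that $Z$ has a breakable tie. Then $Z$ is equivalent to a refinement of
itself with fewer ties. If $Z$ has no other tie, it is equivalent to all of its
tie-free refinements.
\end{lemma}

\begin{proof}
Let $\{\alpha,\beta\}$, $\bm f$ and $u$ be as in the definition. Replacing $u$
by $u+\delta\,\id$ with small $\delta>0$, we may assume that $u$ is an
increasing homeomorphism. Then $Z(t)=\bm\phi(\bm f,t)(u^\otimes(Z))$ is
equivalent to $Z$, and it refines $Z$ for small $|t|$. The difference
$Z(t)_\alpha-Z(t)_\beta$ vanishes at $t=0$ with non-zero derivative. So small
positive and small negative $t$ break the tie in opposite directions, which
gives the first claim. If there is no other tie, a tie-free refinement of $Z$
has one of just two orders. Both occur among the $Z(t)$, and
\eqref{eq:order} gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
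Call $(\fa_1,\dots,\fa_M)\in\sS^M$ the \emph{type} of $X$ if
$\bm x^k\in Q_{\fa_k}$ for all $k$.

\medskip\noindent
\textbf{Step 1.} \emph{A configuration $X$ of distinct points of $Q_A$ is
equivalent to a tie-free configuration of the same type.}

Among the configurations that are equivalent to $X$ and have its type, let $Z$
have the fewest ties. Its points are distinct points of $Q_A$, so they are in
general position and lie in different orbits. If $Z$ had a tie, the
perturbation property would give it a breakable one. Refinement preserves the
type, so Lemma~\ref{lem:break} would contradict the choice of $Z$.

\medskip\noindent
\textbf{Step 2.} \emph{Any two tie-free configurations $X,Y$ of the same type
are equivalent.}

We use induction on the number of pairs of positions that $X$ and $Y$ order
differently. If there is no such pair, \eqref{eq:order} applies. Otherwise some
such pair $\alpha,\beta$ is consecutive in the order of $X$. As the types
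agree, $\alpha$ and $\beta$ belong to different points. Form $X'$ from $X$ by
exchanging these two entries, and form $Z$ by replacing both with their mean.

The only tie of $Z$ is $\{\alpha,\beta\}$. The two points involved are in
general position and share exactly one of their $n\ge2$ values, so they lie in
different orbits. By the perturbation property, the tie is breakable. Both $X$
and $X'$ are tie-free refinements of $Z$, so $X\sim Z\sim X'$ by
Lemma~\ref{lem:break}. Since $X'$ has the same type and one disagreement fewer
with $Y$, induction gives $X'\sim Y$.

\medskip\noindent
\textbf{Step 3.} \emph{All tie-free configurations with type in $A^M$ are
equivalent.}

By Step~2, the tie-free configurations of any one type in $\sS^M$ lie in a
single equivalence class. The elements of $A$ are pairwise connected, so it is
enough to show that this class does not change when one component $\fa_k$ of
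the type is replaced by a directly connected $\fb$.

Take $\bm z$, $i$, $j$ and $\bm f$ as in Definition~\ref{def:resolve}. By
continuity of $\bm f$, we may assume that $z_i=z_j$ is the only equality among
the coordinates of $\bm z$. Put $\bm z^k=\bm z$, and choose points $\bm z^l$ in
the open sets $Q_{\fa_l}$, $l\ne k$, so that no further tie arises. The
resulting configuration $Z$ has a single tie, which is breakable with $u=\id$.
Moving the entry $z_i$ slightly up or down gives tie-free refinements of $Z$ of
the two types in question. They are equivalent by Lemma~\ref{lem:break}.

\medskip
Applying Step~1 to $(\bm x^1,\dots,\bm x^M)$ and to $(\bm y^1,\dots,\bm y^M)$,
and then Step~3, we find that these two configurations are equivalent.
\end{proof}

\subsection{Verification of the Convolutional Architecture}
\label{sec:verify}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Equivariance and Conditions~1 and~2 are immediate, and Condition~3 holds with
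$h(t)=\relu(t-1)+\relu(-t-1)$. To see that $\Fcal_{\mathrm{loc}}$ resolves
$\sT$, use the layers $f_i(\bm x)=\relu(x_{i+e_s}+c)$. If
$x_{i+e_s}\ne y_{j+e_s}$, then $f_i(\bm x)\ne f_j(\bm y)$ for large $c$.

Suppose that the perturbation property failed for $\bm x,\bm y$. Then each
equality $x_i=y_j$ would imply $x_{i+e_s}=y_{j+e_s}$ for all $s$. By iteration,
$\bm y$ would lie in the orbit of $\bm x$, a contradiction. Next let $z_i=z_j$
be the only equality among the coordinates of $\bm z$. Since $n\ge3$, the set
$\{i,j\}$ is not translation invariant, so $z_{i+e_s}\ne z_{j+e_s}$ for some
$s$. Thus every pair of adjacent cross sections gives a direct connection, and
any two elements of $\sS$ are connected.
\end{proof}

\appendix

\section{Convex Hull Property of Flow Maps}
\label{app:hull}

The following standard consequence of the Lie--Trotter product formula is also
used in \cite{LLS19,LLS}; see \cite[Lemma~3.3]{CT} for a version for local
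flows.

\begin{proposition}
\label{prop:hull}
If $\bm f\in\chbar(\Fcal)$ is Lipschitz and $t\ge0$, then
$\bm\phi(\bm f,t)\in\Abar$.
\end{proposition}

\begin{proof}
Fix a compact set $K$, and let $K'$ be the closed $1$-neighbourhood of
$\bigcup_{0\le s\le t}\bm\phi(\bm f,s)(K)$. Suppose first that
$\bm f=\sum_{j=1}^r\lambda_j\bm f^j$ is a convex combination of elements of
$\Fcal$, and let $L=\max_j\lip\bm f^j$. The mapping
\[
  \bm P_s=\bm\phi(\bm f^1,\lambda_1s)\circ\dots\circ\bm\phi(\bm f^r,\lambda_rs)
  \in\Acal_\Fcal
\]
has Lipschitz constant at most $e^{Ls}$. Both $\bm P_s(\bm x)$ and
$\bm\phi(\bm f,s)(\bm x)$ equal $\bm x+s\bm f(\bm x)+O(s^2)$, uniformly on
$K'$. Replace the $N$ factors of $\bm\phi(\bm f,t)=\bm\phi(\bm f,t/N)^N$ by
$\bm P_{t/N}$ one at a time, starting with the outermost. The total change on
$K$ is at most $Ne^{Lt}O(N^{-2})$, which tends to zero.

In general, take a convex combination $\tilde{\bm f}$ with
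$|\tilde{\bm f}-\bm f|\le\delta$ on $K'$. By Gr\"onwall's inequality, the
trajectories of $\bm f$ and $\tilde{\bm f}$ from a point of $K$ stay within
$\delta te^{t\lip\bm f}$ of each other up to time $t$, as long as the second
remains in $K'$. For small $\delta$ this bound is less than $1$, so it does
remain there. Letting $\delta\to0$ finishes the proof.
\end{proof}

\section{Adjacency in the Definition of Direct Connectivity}
\label{app:adjacent}

We justify the last sentence of Remark~\ref{rmk:reading}. Let $n=4$ and let
$\sG$ be the transitive group $\{\fe,(1~2)(3~4),(1~3)(2~4),(1~4)(2~3)\}$. Put
$s=x_1-x_2$ and $t=x_3-x_4$, and note that $\sG$ permutes the hyperplanes
$\{s=0\}$ and $\{t=0\}$. Let $\Fcal$ consist of all equivariant Lipschitz
vector fields tangent to both hyperplanes, and let $\Gcal=\{g\}$ with
\[
  g(\bm x)=|s+t|-|s-t| .
\]
This function is Lipschitz, invariant and surjective, and it has the sign of
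$st$. The flows of $\Fcal$ preserve the signs of $s$ and $t$. So every element
of $\Hcalode(\Fcal,\Gcal)$ is negative on $\{st<0\}$, and the constant function
$1$ cannot be approximated in $L^p([-1,1]^4)$.

On the other hand, Conditions~1 and~2 hold. The family $\Fcal$ contains
$h^\otimes$ and $\tau\bm 1$ for every Lipschitz $h$ and every Lipschitz $\sS$
invariant $\tau$, so both well function assumptions of~\cite{LLS} hold too.
Suppose that $\bm z$ has trivial stabilizer in $\sG$, and that the vector
$\bm w$ is tangent to those of the two hyperplanes that contain $\bm z$. For a
sufficiently narrow Lipschitz bump $\chi$ with $\chi(\bm z)=1$, the field
\[
  \bm f(\bm x)=\sum_{\fg\in\sG}\chi(\fg^{-1}(\bm x))\,\fg(\bm w)
\]
lies in $\Fcal$, equals $\bm w$ at $\bm z$, and vanishes outside a small
neighbourhood of the orbit of $\bm z$. Taking $\bm w=\bm 1$ gives the
perturbation property, even when only one of the two points is in general
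position. These fields also give a direct connection for all cross sections
adjacent along a pair other than $\{1,2\}$ and $\{3,4\}$. Hence any two cross
sections with the same signs of $s$ and $t$ are connected.

Finally take $\bm z=(0,0,0,-1)$ and $\bm w=(0,0,1,0)$, so that
$f_1(\bm z)\ne f_3(\bm z)$. The point $\bm z$ lies on the boundary of both
$\{x_1>x_2>x_3>x_4\}$ and $\{x_3>x_2>x_1>x_4\}$. These cross sections differ by
the transposition $(1~3)$, but they are not adjacent. If this counted as a
direct connection, all cross sections with $t>0$ would be connected. They
include a transversal, so $\Fcal$ would resolve $\sG$, although approximation
fails.

\end{document}
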